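# A Pointwise Ziv–Zakai Bound with a Sharp Integration Constant for Implicitly Defined Estimators with Equivariant Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehmetcik, Orguner and Candan predict the mean square error (MSE) of an implicitly defined estimator (IDE) by integrating pairwise error probabilities over one half of the distance from the true parameter to each end of the search interval. They ask whether this prediction is a lower bound at medium or low signal-to-noise ratio (SNR). We answer the question for maximum likelihood (ML) estimation in scalar problems that are equivariant under shifts and reflections. The prediction is not a lower bound: in their frequency estimation example, it can exceed the true MSE by an unbounded factor. However, when one half is replaced by one third, the integral of the minimum pairwise error probabilities is a lower bound at every SNR and every true parameter value. The bound holds for every IDE with an equivariant objective function and needs neither a prior nor unbiasedness. No constant larger than one third has this property. For each identifiable complex exponential model with known amplitudes in Gaussian noise, the original prediction is shown to be a lower bound at sufficiently low SNR. The new bound is also extended to a single source with an unknown waveform at a linear array, where it covers the ML, Capon and MUSIC estimators of the spatial frequency.

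## 1. Introduction

Lower bounds on the estimation error differ according to whether the parameter is random. For a random parameter, the Ziv–Zakai bound (ZZB) [2–6] reduces estimation to binary detection. It applies to all estimators and accounts for gross errors. It bounds an average over parameter values, however, and not the error at a given value.

For a non-random parameter, a bound at a given value must exclude some estimators, since a constant estimator can have zero error. The Cramér–Rao lower bound (CRLB) and the Barankin bound [7] do this by requiring unbiasedness. This requirement does not suit an estimator that searches a finite interval, because such an estimator is biased towards the interior at the ends of the interval.

Mehmetcik, Orguner and Candan [1] proposed an expression of Ziv–Zakai type for the MSE at a single parameter value. It concerns IDEs, that is, maximizers of an objective function. They proved that it is exact for symmetric unimodal objective functions on the real line, and they present it as an approximation otherwise. In their experiments it usually lay below the true MSE at medium and low SNR. Their paper closes by asking whether it has a lower bounding property in these regions.

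This paper determines how far the expression can be turned into a bound. We assume that the problem is unchanged by shifts and reflections of the parameter, except for the position of the search interval. No symmetry or unimodality is required of the realizations of the objective function. The results are as follows.

- The integral of [1] for the ML estimator, with its limits reduced from one half to one third of the distances to the endpoints, bounds the MSE of every IDE with an equivariant objective function, at every true value (Theorem 1).
- One third is the largest constant with this property. When the true value is the midpoint, the weight in the integral cannot be increased on any set of positive measure (Theorem 2).
- With the original limits, the prediction can be too large by an unbounded factor in Example 1 of [1] (Proposition 5).
- With the original limits, the prediction is a lower bound at sufficiently low SNR for each identifiable complex exponential model with known amplitudes in Gaussian noise (Theorem 3).
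- For an unknown source waveform at a linear array, the generalized likelihood ratio expression of [1] becomes a bound in the same way. Its minimum distance approximation need not (Propositions 3 and 4).

The closest earlier results are the approximate lower bounds of Mallat et al. [8] for a deterministic parameter. They replace an error probability at the true value by the corresponding probability at a shifted value, and they note that this is an approximation intended for values away from the endpoints. The replacement is exact when the search covers the whole line, since the risk is then constant. Here we control its error on a finite interval. The binary tests come from [2–5]. The device of comparing maximizers over overlapping windows was used by Samorodnitsky and Shen [9, 10] for stationary processes, which corresponds to the absence of a signal.

*Notation:* Bold lowercase and uppercase letters are vectors and matrices. $Q$ is the standard normal tail function, $1\{\cdot\}$ is an indicator, and $u_+=\max(u,0)$. The superscripts $*$, $\mathrm T$ and $\mathrm H$ denote conjugate, transpose and conjugate transpose.

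## 2. Problem Definition

The measurement $\mathbf x$ has law $P_\theta$ and density $f(\mathbf x;\theta)$, where $\theta\in\Theta=[\theta_{\min},\theta_{\max}]$. The true value is $\bar\theta$. We write

$$a\triangleq\bar\theta-\theta_{\min},\qquad b\triangleq\theta_{\max}-\bar\theta,\qquad T\triangleq a+b .$$

Probabilities and expectations without a subscript refer to $P_{\bar\theta}$.

The objective function $\mathcal L(\mathbf x;\theta)$ is measurable in $\mathbf x$ and, for almost every $\mathbf x$, continuous in $\theta$. For a closed interval $I\subseteq\Theta$, let $\hat\theta_I$ be its maximizer over $I$. Ties are resolved by a single fair coin, independent of $\mathbf x$, which selects the leftmost or the rightmost maximizer. The IDE is $\hat\theta\triangleq\hat\theta_\Theta$. Its error is $e\triangleq\hat\theta-\bar\theta$, and $\operatorname{MSE}(\bar\theta)\triangleq\mathbb E[e^2]$. By construction,

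$$\hat\theta\in I\quad\Longrightarrow\quad\hat\theta_I=\hat\theta. \tag{1}$$

**Definition.** The objective function is *equivariant* if the following holds for every map $g(t)=c\pm t$, every closed interval $I$ with $I,g(I)\subseteq\Theta$, and every $\theta\in I$. The process $\{\mathcal L(\mathbf x;g(t))-\mathcal L(\mathbf x;g(\theta))\}_{t\in I}$ under $P_{g(\theta)}$ has the same law as $\{\mathcal L(\mathbf x;t)-\mathcal L(\mathbf x;\theta)\}_{t\in I}$ under $P_\theta$.

Since the tie rule is symmetric, equivariance implies that

$$\hat\theta_{g(I)}\text{ under }P_{g(\theta)}\text{ has the law of }g(\hat\theta_I)\text{ under }P_\theta. \tag{2}$$

The interval $\Theta$ stays fixed, so the bias and the MSE of $\hat\theta$ still depend on $\bar\theta$.

The minimum error probability for deciding between the equally likely hypotheses $\bar\theta$ and $\bar\theta+h$ is

$$p(h)\triangleq\frac12\int\min\{f(\mathbf x;\bar\theta),f(\mathbf x;\bar\theta+h)\}\,\mathrm d\mathbf x,\qquad -a\le h\le b .$$

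For $k\ge2$ we define

$$B_k(\bar\theta)\triangleq2\int_{-a/k}^{b/k}|\epsilon|\,p(2\epsilon)\,\mathrm d\epsilon=\frac12\int_{-2a/k}^{2b/k}|h|\,p(h)\,\mathrm dh. \tag{3}$$

The finite support prediction of [1] for the ML estimator is

$$\widehat{\operatorname{MSE}}_{\mathrm{ML}}(\bar\theta)=2\int_{-a/2}^{b/2}|\epsilon|\,P\big(f(\mathbf x;\bar\theta+2\epsilon)\ge f(\mathbf x;\bar\theta)\big)\,\mathrm d\epsilon. \tag{4}$$

If the likelihood or its logarithm is equivariant, reflection about $\bar\theta+\epsilon$ shows that the likelihood ratio test has equal error probabilities. Hence (4) equals $B_2$, provided that for almost every $\epsilon$ the two likelihoods tie with probability zero.

## 3. Case of a Scalar Parameter with an Equivariant Objective Function

**Theorem 1.** *For every IDE with an equivariant objective function and every $\bar\theta\in\Theta$,*

$$\boxed{\operatorname{MSE}(\bar\theta)\ \ge\ B_3(\bar\theta)=2\int_{(\theta_{\min}-\bar\theta)/3}^{(\theta_{\max}-\bar\theta)/3}|\epsilon|\,p(2\epsilon)\,\mathrm d\epsilon .} \tag{5}$$

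*More generally, let $\ell:[0,\infty)\to[0,\infty)$ be convex, with $\ell(0)=0$ and right derivative $\ell'$. Then*

$$\mathbb E[\ell(|e|)]\ \ge\ \int_{-a/3}^{b/3}\ell'(|\epsilon|)\,p(2\epsilon)\,\mathrm d\epsilon. \tag{6}$$

**Proof:** See Appendix A. We build binary tests from the maximizers over subintervals, chosen so that (2) expresses both error probabilities under the single law $P_{\bar\theta}$. By (1), these maximizers agree with $\hat\theta$ unless the error is large. Large errors contribute enough to the loss to pay for the disagreement. ∎

The main application is the Gaussian mean model

$$\mathbf x=\mathbf m(\theta)+\mathbf v,\qquad\mathbf v\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_N). \tag{7}$$

**Corollary 1 (ML estimator).** *In (7), let $\mathbf m$ be continuous, and let $\|\mathbf m(s)-\mathbf m(t)\|$ depend only on $|s-t|$. Then, for all $\sigma>0$ and $\bar\theta\in\Theta$,*

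$$\operatorname{MSE}_{\mathrm{ML}}(\bar\theta)\ge2\int_{-a/3}^{b/3}|\epsilon|\,Q\!\left(\frac{\|\mathbf m(\bar\theta+2\epsilon)-\mathbf m(\bar\theta)\|}{\sqrt2\,\sigma}\right)\mathrm d\epsilon. \tag{8}$$

**Proof:** Put $\gamma(|s-t|)=\|\mathbf m(s)-\mathbf m(t)\|^2/\sigma^2$. Under $P_\theta$, the process $\ln f(\mathbf x;t)-\ln f(\mathbf x;\theta)$ is Gaussian. Its mean is $-\gamma(|t-\theta|)$ and its covariance is $\gamma(|s-\theta|)+\gamma(|t-\theta|)-\gamma(|s-t|)$. Both are preserved by shifts and reflections, so the log-likelihood is equivariant. The $Q$ term in (8) is $p(2\epsilon)$. ∎

The corollary covers the complex exponential models

$$[\mathbf m(\theta)]_n=\alpha_n\mathrm e^{jt_n\theta},\qquad n=0,\dots,N-1, \tag{9}$$

with known $\alpha_n\in\mathbb C$ and $t_n\in\mathbb R$. These describe frequency estimation from arbitrary sampling times, delay estimation with a multicarrier signal, and spatial frequency estimation with any linear array.

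The next theorem shows that (5) cannot be enlarged, even for a model with two exponentials.

**Theorem 2.** *Let $\Theta=[-3\pi/2,3\pi/2]$ and $\bar\theta=0$. Let $w_0(\epsilon)=2|\epsilon|\,1\{|\epsilon|\le\pi/2\}$ be the weight in (5). Let $w\ge w_0$ be measurable on $[-3\pi/4,3\pi/4]$, with $w>w_0$ on a set of positive measure. Then there are $\sigma,\delta>0$ such that the identifiable model (7) with*

$$\mathbf m_\delta(\theta)=[\,\mathrm e^{j\theta},\ \delta \mathrm e^{j\theta/2}\,]^{\mathrm T} \tag{10}$$

*satisfies*

$$\operatorname{MSE}_{\mathrm{ML}}(0)<\int w(\epsilon)\,p(2\epsilon)\,\mathrm d\epsilon .$$

*In particular, Theorem 1 is false if $B_3$ is replaced by $B_k$ with $2\le k<3$.*

**Proof:** See Appendix B. ∎

**Remark 1.** Without equivariance, no value of $k$ gives a bound. Take $\Theta=[-1,1]$, $\bar\theta=0$ and $m(\theta)=\exp(j\pi\theta^{1/r})$ with $r$ odd. The ML estimate is $(\arg x/\pi)^r$. As $\sigma\to\infty$, its MSE tends to $1/(2r+1)$, while $B_k$ tends to $1/k^2$. The latter is larger when $r$ is large.

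## 4. Relationship to Known Bounds and Approximations

### 4.1. Relationship to the CRLB

For the model (9), the CRLB is $\mathcal C=\sigma^2/(2\|\mathbf m'\|^2)$, which does not depend on $\theta$.

**Proposition 1.** *In the model (7), (9), let $\bar\theta$ be interior, and let $\mathbf m(\theta)\ne\mathbf m(\bar\theta)$ for all other $\theta\in\Theta$. Then $B_3(\bar\theta)/\mathcal C\to1$ as $\sigma\to0$.*

**Proof:** Substitute $\epsilon=\sqrt{\mathcal C}\,u$ in (8). The $Q$ term converges to $Q(|u|)$. By compactness, $\|\mathbf m(\bar\theta+h)-\mathbf m(\bar\theta)\|\ge c|h|$ on $[-a,b]$ for some $c>0$. Dominated convergence gives $B_3/\mathcal C\to2\int|u|Q(|u|)\,\mathrm du=1$. ∎

Thus the shorter limits cost nothing asymptotically at high SNR. As $\sigma\to\infty$, the ratio $B_3/B_2$ tends to $4/9$.

### 4.2. Relationship to the ZZB

The bound (5) uses the same binary error probabilities as the ZZB with a uniform prior, but no average over $\bar\theta$ is taken. The valley filling operation of [3] can also be used pointwise, over a shorter range.

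**Remark 2.** Let $r=\min(a,b)/(2+\sqrt2)$. Under the assumptions of Theorem 1,

$$\operatorname{MSE}(\bar\theta)\ge4\int_0^r\epsilon\sup_{\epsilon\le|u|\le r}p(2u)\,\mathrm d\epsilon .$$

Indeed, by (A.3) in Appendix A, twice the supremum is at most $P(|e|\ge\epsilon)+P(|e|>\sqrt2\,r)$. The right side is therefore at most

$$\mathbb E\big[\min(|e|,r)^2+r^2\,1\{|e|>\sqrt2\,r\}\big]\le\mathbb E[e^2].$$

We do not claim that this $r$ is the largest possible.

### 4.3. Relationship to the Approximate MSE Expression

Let $\kappa(k)$ be the supremum of $B_k/\operatorname{MSE}$ over all problems covered by Theorem 1 that have positive MSE. By Theorems 1 and 2, $\kappa(k)\le1$ exactly when $k\ge3$. The following result describes the remaining range.

**Proposition 2.** *For every IDE with an equivariant objective function,*

$$B_k\le\frac{k^2-3}{k^2-4}\operatorname{MSE}\quad(k>2),\qquad\qquad B_2\le\operatorname{MSE}+\frac T2\sqrt{\operatorname{MSE}}. \tag{11}$$

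*Both inequalities have the correct order, even for ML estimators. Specifically, $\kappa(k)\ge1/(96(k-2))$ for $2<k\le12/5$. Also, there are models in which $\operatorname{MSE}/T^2$ is arbitrarily small and $B_2\ge T\sqrt{\operatorname{MSE}}/40$.*

**Proof:** See Appendix C. ∎

Hence $\kappa(k)$ is finite for every $k>2$, grows like $1/(k-2)$ as $k\downarrow2$, and is infinite at the value $k=2$ used in [1].

## 5. Extension to an Unknown Source Waveform

Consider $K$ snapshots of one source at a linear array:

$$\mathbf X=\mathbf d(\theta)\mathbf s^{\mathrm T}+\mathbf V\in\mathbb C^{N\times K},\qquad[\mathbf d(\theta)]_n=\mathrm e^{jt_n\theta}. \tag{12}$$

The $t_n$ are not all equal, and the entries of $\mathbf V$ are independent $\mathcal{CN}(0,\sigma^2)$. The waveform $\mathbf s\in\mathbb C^K$ is a nuisance parameter with true value $\bar{\mathbf s}\ne\mathbf 0$. With $\mathbf D(\theta)=\operatorname{diag}\mathbf d(\theta)$, we consider objective functions of the form

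$$\mathcal L(\mathbf X;\theta)=\Lambda\big(\mathbf D(\theta)^{\mathrm H}\mathbf X\mathbf X^{\mathrm H}\mathbf D(\theta)\big),\qquad\Lambda(\mathbf R^*)=\Lambda(\mathbf R). \tag{13}$$

With $\mathbf 1$ the vector of ones, this class contains:

- the ML estimator, $\Lambda=\mathbf 1^{\mathrm T}\mathbf R\mathbf 1$;
- the Capon estimator, $\Lambda=1/(\mathbf 1^{\mathrm T}\mathbf R^{-1}\mathbf 1)$, for $K\ge N$;
- spectral MUSIC, $\Lambda=|\mathbf 1^{\mathrm T}\mathbf u_1|^2$, where $\mathbf u_1$ is the principal unit eigenvector of $\mathbf R$;
- the negative of the ESPRIT cost of [1], as a function of the spatial frequency.

**Proposition 3.** *In the model (12), every IDE of the form (13) satisfies*

$$\operatorname{MSE}(\bar\theta)\ge2\int_{-a/3}^{b/3}|\epsilon|\,P\!\left(\frac{\max_{\mathbf s}f(\mathbf X;\bar\theta+2\epsilon,\mathbf s)}{\max_{\mathbf s}f(\mathbf X;\bar\theta,\mathbf s)}\ge1\right)\mathrm d\epsilon \tag{14}$$

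*for all $\bar\theta\in\Theta$, $\bar{\mathbf s}\neq\mathbf 0$ and $\sigma>0$.*

**Proof:** Right multiplication of $\mathbf X$ by a unitary matrix shows that the law of $\mathbf X\mathbf X^{\mathrm H}$ depends on $\mathbf s$ only through $\|\mathbf s\|$. We may therefore draw $\mathbf s$ uniformly from the sphere of radius $\|\bar{\mathbf s}\|$ without changing either side of (14). This is the usual averaging over a compact group [11]. Let $P_\theta$ be the resulting law.

Under $P_\theta$, the matrix $\mathbf R_0=\mathbf D(\theta)^{\mathrm H}\mathbf X\mathbf X^{\mathrm H}\mathbf D(\theta)$ has a law that is free of $\theta$ and invariant under conjugation. Moreover,

$$\mathcal L(\mathbf X;\theta+u)=\Lambda\big(\mathbf D(u)^{\mathrm H}\mathbf R_0\mathbf D(u)\big)=\Lambda\big(\mathbf D(-u)^{\mathrm H}\mathbf R_0^*\mathbf D(-u)\big).$$

So $\mathcal L$ is equivariant, and Theorem 1 applies.

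It remains to identify $p$. Up to a factor free of $\theta$, the density of $P_\theta$ is

$$\mathbb E_{\mathbf s}\big[\cosh\big(2\Re\{\mathbf d(\theta)^{\mathrm H}\mathbf X\mathbf s^*\}/\sigma^2\big)\big].$$

This is a strictly increasing function of $\|\mathbf d(\theta)^{\mathrm H}\mathbf X\|$. For fixed $\mathbf X$, so is $\max_{\mathbf s}f(\mathbf X;\theta,\mathbf s)$. The generalized likelihood ratio test is thus the minimum error test. Ties have probability zero unless the two steering vectors are parallel, which happens for finitely many $\epsilon$. The two error probabilities are equal by reflection. Hence the probability in (14) equals $p(2\epsilon)$ for almost every $\epsilon$. ∎

For easier computation, [1] approximates the probability in (14) by

$$Q\!\left(\frac{1}{\sqrt2\,\sigma}\min_{\mathbf s\in\mathcal G}\big\|\mathbf d(\bar\theta+2\epsilon)\mathbf s^{\mathrm T}-\mathbf d(\bar\theta)\bar{\mathbf s}^{\mathrm T}\big\|_F\right), \tag{15}$$

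where $\mathcal G$ is a grid of nuisance values. This step can destroy the bound for every choice of $k$.

**Proposition 4.** *In (12), take $K=1$, $t_n=n$, $\Theta=[-\pi,\pi]$, $\bar\theta=0$ and $N|\bar s|^2/\sigma^2=6\ln N$. Suppose that $0\in\mathcal G$, and fix $k\ge2$. As $N\to\infty$, the integral (3) with (15) in place of $p(2\epsilon)$ exceeds $\operatorname{MSE}_{\mathrm{ML}}$ by a factor of at least $N^{1/2-o(1)}$.*

**Proof:** See Appendix D. The level $6\ln N$ is the familiar threshold of frequency estimation; compare [12]. ∎

## 6. Application to ML Estimation in Gaussian Noise at Medium and Low SNR

We now return to the unmodified prediction (4) and to the two regions named in the question of [1].

### 6.1. Case of Medium SNR

Example 1 of [1] is the model (7) with $[\mathbf m(\theta)]_n=A\mathrm e^{jn\theta}$, $n=0,\dots,N-1$, and $\Theta=[-\pi,\pi]$. The amplitude $A$ is known. As in [1], the error is not wrapped.

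**Proposition 5.** *In this model, fix $N\ge2$ and $A\ne0$. Let $\sigma\to0$ with $\bar\theta=-\pi+\sqrt{2\mathcal C\ln(1/\mathcal C)}$. Then*

$$\frac{\operatorname{MSE}_{\mathrm{ML}}(\bar\theta)}{\mathcal C}\to1,\qquad\qquad\frac{\widehat{\operatorname{MSE}}_{\mathrm{ML}}(\bar\theta)}{\mathcal C}\ge\mathcal C^{-1/4+o(1)}\to\infty .$$

**Proof:** See Appendix E. ∎

Equivalently, for a true frequency at a small distance $d$ from the edge, there is an intermediate SNR at which the prediction is too large by a factor of at least $d^{-1/2+o(1)}$. The cause is the alias $\bar\theta+2\pi$, which lies just outside $\Theta$. Points near $+\pi$ become more likely than $\bar\theta$ once the noise moves the peak halfway to $-\pi$. A gross error occurs only when the peak moves the whole way.

### 6.2. Case of Low SNR

At low SNR, the behaviour observed in [1] can be proved.

**Theorem 3.** *Consider the model (7), (9), with $\mathbf m$ one-to-one on $\Theta$. There is a $\sigma_0$, depending on $\mathbf m$ and $\Theta$, such that for all $\sigma\ge\sigma_0$ and all $\bar\theta\in\Theta$,*

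$$\operatorname{MSE}_{\mathrm{ML}}(\bar\theta)>\frac{a^2+b^2}{8}\ge\widehat{\operatorname{MSE}}_{\mathrm{ML}}(\bar\theta). \tag{16}$$

*When $\bar\theta$ is the midpoint, the infimum over such models of $\lim_{\sigma\to\infty}\operatorname{MSE}_{\mathrm{ML}}/\widehat{\operatorname{MSE}}_{\mathrm{ML}}$ equals $1$.*

**Proof:** See Appendix F. ∎

At the midpoint, the prediction tends to $T^2/16$ as the SNR vanishes, whereas a uniformly distributed estimate has MSE $T^2/12$. Theorem 3 gives the smaller number an exact meaning: it is the infimum of the limiting MSE over these models.

## 7. Conclusions

For scalar problems that are equivariant under shifts and reflections, the ML expression of [1] becomes a lower bound when the divisor 2 in its integration limits is changed to 3. The bound holds at each true value and covers biased estimators. No smaller divisor works in general. The original expression can fail by an unbounded factor at intermediate SNR, although it is a bound at sufficiently low SNR for identifiable exponential models.

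Two questions remain. The divisor 3 is sharp at the midpoint, but longer limits may be admissible at other positions. Also, problems without shift equivariance, such as azimuth estimation with a general planar array, are not covered. By Remark 1, they require some other structural assumption.

## Appendix A. Proof of Theorem 1

Translate the parameter so that $\bar\theta=0$. Then $\Theta=[-a,b]$ and $e=\hat\theta$.

**Lemma 1.** *Let the objective function be equivariant, and let $\epsilon>0$. If $2\epsilon\le b$, then*

$$p(2\epsilon)\le P(e\ge\epsilon)+P(e<2\epsilon-b). \tag{A.1}$$

*If $2\epsilon\le a$, then*

$$p(-2\epsilon)\le P(e\le-\epsilon)+P(e>a-2\epsilon). \tag{A.2}$$

*If $2\epsilon\le\min(a,b)$, then for either sign,*

$$2p(\pm2\epsilon)\le P(|e|\ge\epsilon)+P(e>b-2\epsilon)+P(e<2\epsilon-a). \tag{A.3}$$

**Proof:** Put $h=2\epsilon$.

For (A.1), let $c=\min(a,b-h)$ and $I=[-c,h+c]\subseteq\Theta$. Consider the test between $0$ and $h$ that decides $h$ when $\hat\theta_I\ge\epsilon$. The reflection $g(t)=h-t$ preserves $I$, so (2) gives $P_h(\hat\theta_I<\epsilon)=P_0(\hat\theta_I>\epsilon)$. Therefore

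$$p(h)\le P_0(\hat\theta_I\ge\epsilon).$$

On the event $\hat\theta_I\ge\epsilon$, property (1) excludes $e\in[-c,\epsilon)$. Hence $e\ge\epsilon$ or $e<-c$. The second alternative is impossible if $c=a$, and otherwise it reads $e<h-b$. This proves (A.1). The inequality (A.2) is its mirror image.

For (A.3), let $I=[h-a,b]$ and $J=I-h=[-a,b-h]$. Both intervals lie in $\Theta$, and $I$ contains $0$ and $h$. Put

$$S=P_0(\hat\theta_I\ge\epsilon)+P_0(\hat\theta_J<-\epsilon).$$

Applying (2) to the shift $g(t)=t-h$ gives

$$P_h(\hat\theta_I<\epsilon)=P_0(\hat\theta_J<-\epsilon),\qquad P_{-h}(\hat\theta_J\ge-\epsilon)=P_0(\hat\theta_I\ge\epsilon).$$

Thus $S$ is the sum of the error probabilities of a test between $0$ and $h$. It is also that sum for a test between $0$ and $-h$. Hence $2p(\pm h)\le S$.

By (1), the event $\hat\theta_I\ge\epsilon$ forces $e\ge\epsilon$ or $e<h-a$. Likewise, $\hat\theta_J<-\epsilon$ forces $e<-\epsilon$ or $e>b-h$. Adding these bounds proves (A.3). ∎

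We now prove (6). The inequalities of Lemma 1 are symmetric under reversal of the axis, so we may assume $a\ge b$. The right side of (6) equals

$$\int_0^{b/3}\ell'(\epsilon)\,[p(2\epsilon)+p(-2\epsilon)]\,\mathrm d\epsilon+\int_{b/3}^{a/3}\ell'(\epsilon)\,p(-2\epsilon)\,\mathrm d\epsilon .$$

Apply (A.3) in the first integral and (A.2) in the second. By Tonelli's theorem, the sum is at most $\mathbb E[\psi(e)]$, where

$$\begin{aligned}\psi(u)={}&\int_0^{b/3}\ell'(\epsilon)\big[1\{|u|\ge\epsilon\}+1\{u>b-2\epsilon\}+1\{-u>a-2\epsilon\}\big]\,\mathrm d\epsilon\\&+\int_{b/3}^{a/3}\ell'(\epsilon)\big[1\{-u\ge\epsilon\}+1\{u>a-2\epsilon\}\big]\,\mathrm d\epsilon .\end{aligned}$$

It suffices to show that $\psi(u)\le\ell(|u|)$.

For $c,t\ge0$, the set $\{\epsilon\in[0,c/3]:t>c-2\epsilon\}$ has length at most $\frac12(t-c/3)_+$. Since $\ell$ is convex and nondecreasing,

$$\int_0^{c/3}\ell'(\epsilon)\,1\{t>c-2\epsilon\}\,\mathrm d\epsilon\le\tfrac12\,\ell'(c/3)\,(t-c/3)_+\le\tfrac12\,[\ell(t)-\ell(c/3)]_+ .$$

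For $t\ge0$, this yields

$$\psi(t)\le\ell(\min(t,b/3))+\tfrac12[\ell(t)-\ell(b/3)]_++\tfrac12[\ell(t)-\ell(a/3)]_+\le\ell(t),$$

where the last step uses $a\ge b$. Similarly,

$$\psi(-t)\le\ell(\min(t,a/3))+\tfrac12[\ell(t)-\ell(a/3)]_+\le\ell(t).$$

This proves (6). The choice $\ell(t)=t^2$ gives (5). ∎

## Appendix B. Proof of Theorem 2

Write $p_\delta$ for the function $p$ of the model (10). For $\delta>0$ the model is identifiable, because $T<4\pi$. The first measurement is $x_0=1+v_0$. Put

$$\phi=\arg x_0,\qquad q=P(|\phi|\ge\pi/2)=Q(\sqrt2/\sigma),\qquad M=\mathbb E\big[\phi^2\,1\{|\phi|<\pi/2\}\big].$$

First take $\delta=0$. The likelihood is then an increasing function of $\cos(\theta-\phi)$, and

$$p_0(2\epsilon)=Q(\sqrt2\,|\sin\epsilon|/\sigma).$$

If $0<\epsilon\le\phi<\pi/2$, then $|2\epsilon-\phi|\le\phi$, so the likelihood at $2\epsilon$ is at least the likelihood at $0$. Hence $p_0(2\epsilon)\ge P(\epsilon\le\phi<\pi/2)$ for $0<\epsilon<\pi/2$. The mirror inequality holds for negative $\epsilon$. Integration gives

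$$\int w_0(\epsilon)\,p_0(2\epsilon)\,\mathrm d\epsilon\ge M .$$

For each $\epsilon\in[-3\pi/4,3\pi/4]$ other than $\pm\pi/2$, we have $p_0(2\epsilon)/q\to\infty$ as $\sigma\to0$. By Fatou's lemma, $q^{-1}\int(w-w_0)(\epsilon)\,p_0(2\epsilon)\,\mathrm d\epsilon\to\infty$. We can therefore fix $\sigma$ such that

$$\int w(\epsilon)\,p_0(2\epsilon)\,\mathrm d\epsilon>M+(3\pi/2)^2q. \tag{B.1}$$

Now let $\delta\to0$ with the noise held fixed. The ML objective $\Re\{\mathbf m_\delta(\theta)^{\mathrm H}\mathbf x\}$ converges uniformly to $|x_0|\cos(\theta-\phi)$. If $|\phi|<\pi/2$, then $\phi\pm2\pi\notin\Theta$. In that case the limit has the unique maximizer $\phi$, and $\hat\theta\to\phi$. Since always $|\hat\theta|\le3\pi/2$,

$$\limsup_{\delta\to0}\operatorname{MSE}_{\mathrm{ML}}(0)\le M+(3\pi/2)^2q .$$

On the other hand, $p_\delta\to p_0$ pointwise. By Fatou's lemma, $\liminf_{\delta\to0}\int w(\epsilon)p_\delta(2\epsilon)\,\mathrm d\epsilon$ is at least the left side of (B.1). Any sufficiently small $\delta>0$ proves the theorem. ∎

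## Appendix C. Proof of Proposition 2

Integrate (A.1) and (A.2) against $2\epsilon$ over $(0,b/k]$ and $(0,a/k]$, respectively. The first terms of these inequalities contribute at most $\mathbb E[e^2]$ in total. In the second terms, an error of magnitude $t>0$ contributes

$$\int_0^{c/k}2\epsilon\,1\{t>c-2\epsilon\}\,\mathrm d\epsilon=\Big[\frac{c^2}{k^2}-\frac{s^2}{4}\Big]_+,\qquad s=(c-t)_+, \tag{C.1}$$

where $c=b$ for a negative error and $c=a$ for a positive error. For $k>2$, the Cauchy–Schwarz inequality gives

$$c^2\le(s+t)^2\le k^2\Big(\frac{s^2}4+\frac{t^2}{k^2-4}\Big).$$

So (C.1) is at most $t^2/(k^2-4)$. For $k=2$, it equals $(c-s)(c+s)/4\le Tt/2$. Taking expectations and using $\mathbb E|e|\le\sqrt{\operatorname{MSE}}$ proves (11).

For the converse, let $0<\eta\le1/3$, $\Theta=[-\eta,1]$ and $\bar\theta=0$. Observe $x=\theta+v$ modulo $1+\eta$, where $v$ has the triangular density $(\eta-|v|)_+/\eta^2$. The likelihood is continuous and equivariant. The ML estimate equals $v$ almost surely, so $\operatorname{MSE}=\eta^2/6$.

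For $0\le s\le\eta$, the points $0$ and $1-s$ are at circular distance $\eta+s$. Therefore

$$p(1-s)=P\Big(v\ge\frac{\eta+s}2\Big)=\frac{(\eta-s)^2}{8\eta^2}.$$

Put $\zeta=1-2/k$, and suppose that $\zeta<\eta$. Keeping only $h\in[1-\eta,1-\zeta]$ in (3) gives

$$B_k\ge\frac{1-\eta}2\int_\zeta^\eta\frac{(\eta-s)^2}{8\eta^2}\,\mathrm ds\ge\frac{(\eta-\zeta)^3}{72\eta^2}.$$

For $2<k\le12/5$, the choice $\eta=2\zeta$ gives $B_k/\operatorname{MSE}\ge1/(192\zeta)\ge1/(96(k-2))$. For $k=2$, we get $B_2\ge\eta/72\ge T\sqrt{\operatorname{MSE}}/40$, since $T\le4/3$. Here $\eta$ can be arbitrarily small. ∎

## Appendix D. Proof of Proposition 4

Put $\rho=6\ln N$. Choosing $s=0$ shows that (15) is at least $Q(\sqrt{\rho/2})=N^{-3/2+o(1)}$ for all $\epsilon$. For fixed $k$, the integral is therefore at least $N^{-3/2+o(1)}$. We show that $\operatorname{MSE}_{\mathrm{ML}}\le N^{-2+o(1)}$.

We may take $\bar s>0$. The ML estimate maximizes $|\sqrt\rho\,r(\theta)+Z(\theta)|$, where

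$$r(\theta)=\frac1N\sum_{n=0}^{N-1}\mathrm e^{-jn\theta},\qquad Z(\theta)=\frac{\mathbf d(\theta)^{\mathrm H}\mathbf V}{\sigma\sqrt N}\sim\mathcal{CN}(0,1).$$

Let $\theta_0=(\ln N)/N$. For $\theta_0\le|\theta|\le\pi$, we have $|r(\theta)|\le\pi/(N|\theta|)\le\pi/\ln N$. Thus $|\hat\theta|\ge\theta_0$ implies

$$|Z(\hat\theta)|+|Z(0)|\ge(1-\pi/\ln N)\sqrt\rho. \tag{D.1}$$

Choose a grid of $O(N\ln N)$ points with spacing at most $1/(N\ln N)$, containing $\pm\theta_0$ and $\pm\pi$. Bernstein's inequality for trigonometric polynomials gives $\sup|Z'|\le N\sup|Z|$. So $Z$ varies by at most $\sup|Z|/\ln N$ within a grid cell. For large $N$, it follows that $\sup|Z|$ is at most twice the maximum over the grid.

Since $P(|Z(\theta)|>y)=\mathrm e^{-y^2}$, the grid maximum is at most $2\sqrt{\ln N}$ outside an event of probability $O(N^{-3}\ln N)$. Outside this event, (D.1) implies that some grid point with $|\theta_i|\ge\theta_0$ satisfies

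$$|Z(\theta_i)|^2+|Z(0)|^2\ge(1-o(1))\rho/2. \tag{D.2}$$

The covariance matrix of $(Z(\theta_i),Z(0))$ has eigenvalues $1\pm|r(\theta_i)|=1+o(1)$, uniformly in $i$. The sum of two independent unit exponential variables has tail $(1+y)\mathrm e^{-y}$. Hence (D.2) has probability at most $N^{-3+o(1)}$ for each $i$.

A union bound gives $P(|\hat\theta|\ge\theta_0)\le N^{-2+o(1)}$. Therefore $\operatorname{MSE}_{\mathrm{ML}}\le\theta_0^2+\pi^2N^{-2+o(1)}=N^{-2+o(1)}$. ∎

## Appendix E. Proof of Proposition 5

Put $\Delta=\sqrt{2\ln(1/\mathcal C)}$, so that $a=\Delta\sqrt{\mathcal C}$ and $b=2\pi-a$.

**The true MSE.** Let $\tilde e\in(-\pi,\pi]$ be the error modulo $2\pi$. Its law does not depend on $\bar\theta$, so it can be computed at $\bar\theta=0$.

The curve $\mathbf m$ is a smoothly embedded circle. The nearest point map onto it is smooth near the curve, and its derivative on the curve is the projection onto the tangent. Thus

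$$\tilde e=\frac{\Re\{\mathbf m'(0)^{\mathrm H}\mathbf v\}}{\|\mathbf m'\|^2}+R=\sqrt{\mathcal C}\,Z+R,\qquad Z\sim\mathcal N(0,1),\qquad|R|\le c_0\|\mathbf v\|^2,$$

where $c_0$ depends only on $N$ and $A$. The remainder bound holds for small $\mathbf v$ by Taylor's theorem. It extends to all $\mathbf v$ because $|\tilde e|\le\pi$. The variable $\|\mathbf v\|^2/\mathcal C$ has a fixed law with all moments finite. Hence $\mathbb E[\tilde e^2]=(1+o(1))\mathcal C$.

For small $\mathcal C$, we have $e=\tilde e$ unless $\tilde e\le-a$. The Gaussian tail bound and Markov's inequality for the third moment give

$$P(\tilde e\le-a)\le Q(\Delta-1/\Delta)+P\big(c_0\|\mathbf v\|^2\ge\sqrt{\mathcal C}/\Delta\big)=O(\mathcal C/\Delta)+O(\mathcal C^{3/2}\Delta^3)=o(\mathcal C).$$

Since $|e|\le2\pi$, it follows that $\operatorname{MSE}_{\mathrm{ML}}=(1+o(1))\mathcal C$.

**The prediction.** For $h\in[b-\sqrt{\mathcal C},b]$, periodicity gives

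$$\|\mathbf m(\bar\theta+h)-\mathbf m(\bar\theta)\|\le\|\mathbf m'\|(2\pi-h)\le(\Delta+1)\sigma/\sqrt2 .$$

On this interval, $p(h)\ge Q((\Delta+1)/2)=\mathcal C^{1/4+o(1)}$, and $h\ge\pi$ for small $\mathcal C$. By (3),

$$\widehat{\operatorname{MSE}}_{\mathrm{ML}}=B_2\ge\frac\pi2\sqrt{\mathcal C}\;Q\Big(\frac{\Delta+1}2\Big)=\mathcal C^{3/4+o(1)} .$$

∎

## Appendix F. Proof of Theorem 3

The second inequality in (16) follows from $p\le1/2$. For the first, an affine change of the parameter lets us take $\Theta=[-1,1]$. Then $(a^2+b^2)/8=(1+\bar\theta^2)/4$.

**The low SNR limit.** Write $\mathbf v=\sigma\mathbf u$ and $Y(\theta)=\Re\{\mathbf m(\theta)^{\mathrm H}\mathbf u\}$. This is a stationary real Gaussian process, so its law is also invariant under reflection.

On each fixed closed interval $I\subseteq\Theta$, the maximizer $\tau_I$ of $Y$ is almost surely unique. Indeed, $\max_IY$ is a convex function of $\mathbf u$ and hence is differentiable almost everywhere. At a point of differentiability, all maximizers have the same value of $\mathbf m$, and $\mathbf m$ is one-to-one. Write $\tau=\tau_\Theta$. By reflection, $\mathbb E[\tau]=0$.

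Since $\|\mathbf m\|$ is constant, the ML estimate maximizes $Y(\theta)+\sigma^{-1}\Re\{\mathbf m(\theta)^{\mathrm H}\mathbf m(\bar\theta)\}$. For every $\bar\theta$, it therefore lies in the set

$$\{\theta\in\Theta:Y(\theta)\ge Y(\tau)-2\|\mathbf m\|^2/\sigma\}.$$

This set shrinks to $\{\tau\}$ as $\sigma\to\infty$. Hence

$$\operatorname{MSE}_{\mathrm{ML}}(\bar\theta)\to\mathbb E[\tau^2]+\bar\theta^2\quad\text{uniformly in }\bar\theta .$$

It suffices to prove that $\mathbb E[\tau^2]>1/4$.

**A moment inequality.** The non-strict inequality can be deduced from the total variation constraints in [9]. We give a direct argument that also yields strictness.

Let $\varphi(t)=4t^3-3t$ be the cubic Chebyshev polynomial. On $[-1,1]$, it satisfies $|\varphi|\le1$, $|\varphi'|\le9$ and $\varphi(\pm1)=\pm1$. For $h=1/2,1/3,\dots$, put

$$D_h=\frac{\varphi(\tau_{[-1,1-h]})-\varphi(\tau_{[h-1,1]}-h)}h .$$

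Stationarity gives $\mathbb E[D_h]=0$. By (1), there are three cases.

- If $|\tau|\le1-h$, then $D_h=[\varphi(\tau)-\varphi(\tau-h)]/h$.
- If $\tau>1-h$, then $D_h\le[1-\varphi(\tau-h)]/h$.
- If $\tau<h-1$, then $D_h\le[\varphi(\tau)+1]/h$.

In all cases $D_h\le18$. Also $\limsup_{h\to0}D_h\le\varphi'(\tau)\,1\{\tau>-1\}$. The reverse Fatou lemma gives $0\le\mathbb E[\varphi'(\tau)]-9P(\tau=-1)$, that is,

$$\mathbb E[\tau^2]\ge\tfrac14+\tfrac34P(\tau=-1). \tag{F.1}$$

**The endpoint has positive probability.** Let $G(s)=\sum_n|\alpha_n|^2\cos(t_ns)$. For $\mathbf u_0=\mathbf m(-1)-\beta\,\mathbf m'(-1)$, the corresponding path is

$$Y(-1+s)=G(s)+\beta G'(s).$$

We have $G'(0)=0$ and $G''(0)<0$, so $G'<0$ just to the right of $0$. Since $\mathbf m$ is one-to-one, $G(s)<G(0)$ for $0<s\le2$. Thus, for small $\beta>0$, we have $Y'(-1)<0$ and $Y(\theta)<Y(-1)$ on $(-1,1]$.

The difference quotient $[Y(\theta)-Y(-1)]/(\theta+1)$, extended continuously to $\theta=-1$, is then negative on the compact set $\Theta$. This remains true for all $\mathbf u$ near $\mathbf u_0$. Hence $P(\tau=-1)>0$, and (F.1) completes the proof of (16).

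**Sharpness.** We use a two-tone process of the kind considered in [9]. Take the model (10) on $\Theta=[-2c,2c]$ with $c=2\pi/3$. It is one-to-one for $\delta>0$, and

$$Y(\theta)=|u_0|\cos(\theta-\phi)+\delta\,\Re\{\mathrm e^{-j\theta/2}u_1\},$$

where $u_0,u_1$ are the entries of $\mathbf u$ and $\phi=\arg u_0$ is uniform.

Let $\delta\to0$. If $|\phi|<c$, the first term has a single maximizer in $\Theta$, and $\tau\to\phi$. If $|\phi|>c$, it has two interior maximizers, $2\pi$ apart. The second term changes sign under a shift by $2\pi$. So $\tau$ tends to the maximizer at which the second term is positive, and each is selected with probability $1/2$.

The limiting density of $\tau$ is therefore $1/(2\pi)$ for $|t|<c$ and $1/(4\pi)$ for $c<|t|<2c$. Its second moment is

$$\frac{c^3}{3\pi}+\frac{7c^3}{6\pi}=c^2=\frac{T^2}{16}.$$

At the midpoint, $\widehat{\operatorname{MSE}}_{\mathrm{ML}}\to T^2/16$ as $\sigma\to\infty$ for every $\delta$. The limiting ratio thus tends to $1$ as $\delta\to0$. ∎
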